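# Exact convergence conditions for learning algorithms based on guard zones

Claude

*Autonomous unpublished manuscript*

**Abstract:** A guard zone algorithm updates the mean and dispersion of a pattern class only with samples lying within a distance $\lambda_k$ of the current mean. The convergence theorem originally given for it is shown to be false, and necessary and sufficient conditions on a nondecreasing sequence $\lambda_k$ are obtained in its place. For gains $1/k$ and a fixed metric, the condition is $\lambda_k\to\infty$. If the metric is learned from the accepted samples, the estimates are strongly consistent for every continuous distribution with finite variances if and only if $\sum 1/(k\lambda_k^2)<\infty$ or $\limsup \log\lambda_k/\log k>0$. If atoms are allowed, this upper limit must be at least $1/2$. Nothing is assumed about the probability of acceptance.

**Key words:** Guard zone, outlier rejection, strong consistency, stochastic approximation, covariance collapse.

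## 1. Introduction

A learning system can protect itself against doubtful training samples by ignoring those that lie far from its current estimate. The estimate then selects the data from which it is computed. This feedback is most serious when distance is measured in estimated standard deviations. Rejecting samples lowers the estimated dispersion, which narrows the zone of acceptance and causes further rejections.

Rules of this kind were proposed by Chien (1970), with a fixed metric, and by Pal et al. (1980), with learned variances. Pathak and Pal (1986) united them in the Generalized Guard Zones Algorithm (GGA). They asserted almost sure convergence to the true parameters if the gains are square summable and the acceptance probabilities are bounded away from zero, with fourth moments required for the dispersion. Their proof treats the acceptance of a sample as independent of its value, and Section 3 gives a counterexample to the assertion.

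Later work on the GGA treats convergence under assumptions on the effectiveness of the zones (Pathak and Pal, 1987), the choice of threshold (Pal et al., 1988; Pal and Pal, 1990) and mislabelled samples (Pal and Pal, 1992). The batch analogue is the iterated Huber-skip estimator, which is analysed from a preliminary estimate by Johansen and Nielsen (2013) and, for varying cut-offs, by Jiao and Nielsen (2017). Guillot et al. (2026) flag outliers online, but use median-type recursions to which every sample contributes. General convergence theorems such as that of Nguyen et al. (2026) rest on a global drift or non-expansiveness condition, which hard rejection destroys. Vihola (2011) studies collapse of the same dispersion recursion under a different feedback, that of the adaptive Metropolis algorithm. We know of no earlier necessary and sufficient condition for consistency of a guard zone algorithm.

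The present work gives such conditions for monotone gains and thresholds. The main step is to prove, instead of assuming, that the acceptance probability stays away from zero when a certain series converges. A construction with spherically symmetric unimodal densities gives the converse. One consequence is that the familiar threshold of $\sqrt{2\log k}$ estimated standard deviations is insufficient, while $\sqrt{\log k}\,\log\log k$ suffices.

## 2. The guard zones algorithm

Let $X\in\mathbb R^N$ be a feature vector with distribution $P$. We make the following assumptions:

(A1) The training samples $X_1,X_2,\dots$ are independent with distribution $P$, and $\mu=E(X)$ exists.

(A2) Whenever the dispersion matrix $\Sigma$ is to be learned, it exists and is nonsingular.

(A3) The gains satisfy $1>a_2\ge a_3\ge\cdots>0$, $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

(A4) The extents are prespecified and satisfy $0<\lambda_2\le\lambda_3\le\cdots$.

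Put
$$T_k=\sum_{j=2}^k a_j,\qquad \kappa=\limsup_{k\to\infty}\frac{\log\lambda_k^2}{T_k}\in[0,\infty].$$

**Definition.** Let $\omega$ be the supremum of $P(H)$ over all affine hyperplanes $H$. We call $P$ *continuous* if $\omega=0$.

Every distribution with a density is continuous. Under (A2) we have $\omega<1$, since hyperplanes with mass tending to one would have a limit hyperplane of mass one.

At stage $k\ge2$ a zone $G_k$ is determined, measurably, by $X_1,\dots,X_{k-1}$. Write $I_k=1\{X_k\in G_k\}$ and $p_k=P(G_k)$. Starting from $m_1=X_1$ and a fixed positive definite $S_1$, the algorithm is
$$m_k=m_{k-1}+a_kI_k(X_k-m_{k-1}),\tag{1}$$
$$S_k=(1-a_kI_k)S_{k-1}+b_kI_k(X_k-m_{k-1})(X_k-m_{k-1})'.\tag{2}$$
Either $b_k=a_k$ throughout or $b_k=a_k(1-a_k)$ throughout. The first choice is procedure (4a) of Pathak and Pal (1986). The second is their procedure (4b), with the current mean used for centring. We take $S_1$ positive definite so that every $S_k$ is invertible.

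The zones of the GGA are
$$G_k=\{x:|x-m_{k-1}|_k\le\lambda_k\},\qquad |x|_k^2=x'A_kx,\tag{3}$$
where $A_k$ is positive definite. The Euclidean norm is written $|x|$, and $\succeq$ is the usual order on symmetric matrices.

### Special cases

(1) *Fixed metric:* $A_k=A$ for all $k$, as in Chien (1970).

(2) *Learned metric:* either $A_k=[\operatorname{Diag}S_{k-1}]^{-1}$ for all $k$, as in Pal et al. (1980), or $A_k=S_{k-1}^{-1}$ for all $k$.

(3) *General zones:* our sufficient conditions apply to zones of any shape, provided that for some constant $c_0>0$

$$G_k\supseteq\{x:(x-m_{k-1})'S_{k-1}^{-1}(x-m_{k-1})\le c_0\lambda_k^2\}\quad\text{for all }k.\tag{G}$$

Since $x'Ax\le\operatorname{tr}(AS)\,x'S^{-1}x$, both learned metrics satisfy (G) with $c_0=1/N$. Condition (G) also covers data-dependent, non-monotone extents that are at least $\lambda_k$.

## 3. Convergence of the guard zones algorithm

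An estimate is *strongly consistent* if it converges almost surely (a.s.) to the true value. We write $\Pr$ for probability and $E_{k-1}$ for expectation given $X_1,\dots,X_{k-1}$. Besides Kronecker's lemma, we use the following classical results.

**Theorem 1** (see Doob, 1953).

(a) *A nonnegative supermartingale $Z_k$ converges a.s. to a finite limit, and $\Pr(\sup_k Z_k\ge c)\le EZ_1/c$.*

(b) *If $s_k$ are martingale differences with $v=\sum E|s_k|^2<\infty$, then $\sum s_k$ converges a.s., and $\Pr(\sup_k|\sum_{j\le k}s_j|\ge c)\le v/c^2$.*

**Theorem 2** (Hoeffding, 1963). *If $|Y|\le c$, then $E\exp(Y-EY)\le\exp(c^2/2)$.*

For $s=1,2$ we consider the moment condition
$$E|X|^s<\infty\quad\text{and}\quad\sum_kE\min(1,a_k^2|X|^{2s})<\infty.\tag{M$_s$}$$
It holds whenever $E|X|^{2s}<\infty$. If $a_k=O(1/k)$, it reduces to $E|X|^s<\infty$, because $\sum_k\min(1,y^2/k^2)=O(1+y)$. For such gains it therefore asks only that the parameter being learned should exist.

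**Proposition 1.** *Let the metric be fixed, and let $a_k=O(k^{-\alpha})$ for some $\alpha>2/3$. Then $m_k$ is strongly consistent for every $P$ satisfying* (M$_1$) *if and only if $\lambda_k\to\infty$.*

**Proposition 2.** *Assume* (G) *and* (M$_2$). *Then $m_k\to\mu$ and $S_k\to\Sigma$ a.s. in each of the following cases:*

(a) *$P$ is continuous and $\sum a_k/\lambda_k^2<\infty$;*

(b) *$\kappa>\omega$.*

The main result is that these conditions are exact.

**Proposition 3.** *Let either learned metric be used.*

(a) *The pair $(m_k,S_k)$ is strongly consistent for every continuous $P$ satisfying* (M$_2$) *if and only if*
$$\sum_k\frac{a_k}{\lambda_k^2}<\infty\qquad\text{or}\qquad\kappa>0.\tag{4}$$
*If* (4) *fails and $0<\eta<1$, there is a compactly supported density for which*
$$\Pr(m_k\to0\text{ and }S_k\to0)\ge1-\eta.$$
*This density can be chosen spherically symmetric and unimodal. Alternatively, it can be chosen with $\mu\ne0$.*

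(b) *The pair is strongly consistent for every $P$ satisfying* (A2) *and* (M$_2$), *continuous or not, if and only if $\kappa\ge1$.*

Neither alternative in (4) implies the other. For $a_k=1/k$, the extents $\lambda_k=\log k$ satisfy only the first. Extents that repeatedly stay constant until the series has gained one unit, and then jump to $k$, satisfy only the second.

As in Pathak and Pal (1986), the samples are taken to be correctly labelled. The limits are the moments of the distribution actually sampled, so no protection against a persistent fraction of mislabelled samples is claimed.

### Proofs of Propositions

We begin with some facts common to the proofs. Put $w_k=\prod_{j=2}^k(1-a_jI_j)$. The series $\sum a_k(I_k-p_k)$ converges by Theorem 1(b), so
$$-\log w_k=\sum_{j=2}^ka_jI_j+O(1)=\sum_{j=2}^ka_jp_j+O(1)\quad\text{a.s.}\tag{5}$$
The matrix $C_k=S_k+m_km_k'$ satisfies
$$C_k=(1-a_kI_k)C_{k-1}+a_kI_kX_kX_k'+b_k^*I_k(X_k-m_{k-1})(X_k-m_{k-1})',\tag{6}$$
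where $b_k^*=b_k-a_k+a_k^2\in\{0,a_k^2\}$. Hence $t_k=\operatorname{tr}C_k=\operatorname{tr}S_k+|m_k|^2$ satisfies
$$t_k\le(1-a_kI_k+2a_k^2I_k)\,t_{k-1}+(a_k+2a_k^2)I_k|X_k|^2.\tag{7}$$

The first two lemmas are standard averaging and truncation arguments.

**Lemma 1.** *Suppose $y_k=(1-\alpha_k)y_{k-1}+\alpha_kr_k+s_k$ for all large $k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$, $r_k\to r$ and $\sum s_k$ converges. Then $y_k\to r$.*

*Proof.* With $R_k=\sum_{j>k}s_j$,
$$y_k+R_k=(1-\alpha_k)(y_{k-1}+R_{k-1})+\alpha_k(r_k+R_{k-1}).$$
So $y_k+R_k$ is a weighted average of terms tending to $r$, in which the weight of any fixed initial segment tends to zero. ∎

**Lemma 2.** *Let $E|f(X)|<\infty$ and $\sum E\min(1,a_k^2f(X)^2)<\infty$, and let $\theta_k=(1-a_kI_k)\theta_{k-1}+a_kI_kf(X_k)$. Let $G$ be a fixed set with $P(G)>0$. Then $\theta_k\to E[f(X)\mid X\in G]$ a.s. on the event $\{P(G_k\triangle G)\to0\}$.*

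*Proof.* Put $f_k=f\,1\{a_k|f|\le1\}$. By the Borel–Cantelli lemma, $f_k(X_k)=f(X_k)$ for all large $k$. When $p_k\ge P(G)/2$, define
$$r_k=p_k^{-1}\int_{G_k}f_k\,dP,\qquad s_k=a_kI_k(f_k(X_k)-r_k),$$
and otherwise set both equal to zero. The $s_k$ are martingale differences with $\sum Es_k^2\le\sum a_k^2Ef_k(X)^2<\infty$. On the given event, $r_k\to E[f(X)\mid X\in G]$, and $\sum a_kI_k=\infty$ by (5). Apply Lemma 1 with $\alpha_k=a_kI_k$. ∎

**Counterexample.** Take $N=1$, $A_k=1$, $a_k=1/k$, $\lambda_k=1/2$, and the density $2x$ on $[0,1]$. Since $m_{k-1}\in[0,1]$, we have $p_k\ge1/4$. Thus all the hypotheses of Propositions 1–3 of Pathak and Pal (1986) hold. On the event $m_k\to\mu=2/3$, Lemma 2 gives $m_k\to E[X\mid X\ge1/6]>2/3$. That event therefore has probability zero.

**Proof of Proposition 1.** After a linear change of variables, $A$ is the identity.

Suppose first that $\lambda_k\uparrow\lambda<\infty$. Let $e$ be a unit vector. Let $P$ spread masses $4/5$ and $1/5$ uniformly over the balls of radius $\lambda/4$ centred at $\lambda e/2$ and $-2\lambda e$. Then $\mu=0$, while $E[X\mid |X|\le\lambda]=\lambda e/2$. As in the counterexample, $\Pr(m_k\to\mu)=0$.

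Now let $\lambda_k\to\infty$. We may assume $\alpha<1$. Put
$$U_k=\frac{I_k(X_k-m_{k-1})}{\lambda_k},\qquad\beta_k=E_{k-1}U_k,\qquad V_k=\int\Bigl(1-\frac{|x-m_k|^2}{\lambda_{k+1}^2}\Bigr)_+P(dx).$$
Up to normalisation, $V_k$ is the smoothed density that the mean shift procedure climbs (Fukunaga and Hostetler, 1975; Cheng, 1995). In $V_k$, replace $\lambda_{k+1}$ by $\lambda_k$, restrict the integral to $G_k$ and drop the positive part. Since $m_k=m_{k-1}+a_k\lambda_kU_k$ and $|U_k|\le1$, this gives
$$V_k\ge V_{k-1}+2a_k\beta_k'U_k-a_k^2.\tag{8}$$
Thus $V_k+\sum_{j\le k}a_j^2$ is a bounded submartingale, and $V_k$ converges a.s. to some $V_\infty$.

We show that $V_\infty>0$. For $k\ge i$ let $Z_{i,k}=\sum_{i<j\le k}a_j(|\beta_j|^2-2\beta_j'U_j)$. By Theorem 2 and $a_j\le a_i$, the process $\exp(Z_{i,k}/(2a_i))$ is a supermartingale in $k$. Hence
$$\Pr\bigl(\sup_kZ_{i,k}\ge4a_i\log i\bigr)\le i^{-2}.$$
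By (8) and the Borel–Cantelli lemma, a.s. on $\{V_\infty=0\}$ we have, for all large $i$,
$$\sum_{j>i}a_j|\beta_j|^2\le4a_i\log i+\sum_{j>i}a_j^2=O(i^{1-2\alpha}).$$
The Cauchy–Schwarz inequality gives $\sum_{i<j\le2i}a_j|\beta_j|=O(i^{1-3\alpha/2})$, so $\sum a_j|\beta_j|<\infty$. By Theorem 1(b), $\sum a_jU_j$ converges, and Kronecker's lemma gives $m_k/\lambda_k\to0$. But then $V_k\to1$, a contradiction.

So $V_\infty>0$ a.s. By dominated convergence this forces $\limsup|m_k|/\lambda_{k+1}<1$. Every point therefore lies in $G_k$ eventually, and $p_k\to1$. Lemma 2 with $G=\mathbb R^N$ completes the proof. ∎

For Proposition 2 we use homogeneous coordinates. Let $n=N+1$ and
$$\tilde x=\begin{pmatrix}1\\x\end{pmatrix},\qquad M_k=\begin{pmatrix}1&m_k'\\m_k&C_k\end{pmatrix},\qquad D_k(x)=\tilde x'M_{k-1}^{-1}\tilde x,\qquad\Lambda_k=1+c_0\lambda_k^2.$$
Then $\det M_k=\det S_k$ and $D_k(x)=1+(x-m_{k-1})'S_{k-1}^{-1}(x-m_{k-1})$. Condition (G) says that $G_k\supseteq\{D_k\le\Lambda_k\}$. By (1) and (6),
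$$M_k\succeq(1-a_kI_k)M_{k-1}+a_kI_k\tilde X_k\tilde X_k'.\tag{9}$$
In particular $M_k\succeq w_kM_1$, so
$$p_k\ge P\{x:D_2(x)\le\Lambda_kw_{k-1}\}.\tag{10}$$

The next lemma is the central one. It holds for continuous and discontinuous $P$ alike.

**Lemma 3.** *If* (G) *holds, $E|X|^2<\infty$ and $\sum a_k/\lambda_k^2<\infty$, then $\liminf p_k>0$ a.s.*

*Proof.* The hypotheses give $\Lambda_k\to\infty$. The sequence $\varepsilon_k=a_k+1/\Lambda_k$ is nonincreasing, and $\sum a_k\varepsilon_k<\infty$. Put
$$\chi_k=I_k\min(1,D_k(X_k)/\Lambda_k).$$
Call stage $k$ *exceptional* if $E_{k-1}\chi_k>p_k/4$, and *ordinary* otherwise. The type of a stage is known before $X_k$ is drawn.

*Step 1: exceptional stages have finite total weight.* We telescope a log-determinant, a device familiar from Lai and Wei (1982). Let $\ell_k=\log(\det M_k/\det M_1)$. If $I_k=1$, then (9) gives
$$\ell_k-\ell_{k-1}\ge n\log(1-a_k)+\log(1+a_kD_k(X_k)).$$
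By concavity, the last term is at least $\chi_k\log(1+a_k\Lambda_k)$. Since $\log(1+y)\ge y/(1+y)$, it is at least $a_k\chi_k/\varepsilon_k$. So for either value of $I_k$,
$$a_k\chi_k\le\varepsilon_k(\ell_k-\ell_{k-1})+\frac{n\,a_k\varepsilon_k}{1-a_2}.\tag{11}$$

By (7), $Et_k\le(1+2a_k^2)Et_{k-1}+3a_kE|X|^2$. As $\log\det S_k\le t_k$, there is a constant $B$ with $E\ell_k\le B(1+T_k)$. Each $\ell_k$ is also bounded below by a constant. Summation by parts gives
$$\sum_{k=2}^K\varepsilon_kE(\ell_k-\ell_{k-1})=\varepsilon_KE\ell_K+\sum_{k=2}^{K-1}(\varepsilon_k-\varepsilon_{k+1})E\ell_k\le B\Bigl(\varepsilon_2+\sum_ka_k\varepsilon_k\Bigr).$$
Hence $\sum a_kE\chi_k<\infty$ by (11). It follows that
$$\sum_{k\text{ exceptional}}a_kp_k<\infty\quad\text{and}\quad\sum_{k\text{ exceptional}}a_kI_k<\infty\quad\text{a.s.,}\tag{12}$$
since both sums have expectation at most $4\sum a_kE\chi_k$.

*Step 2: there are infinitely many ordinary stages with $p_k>0$.* If $\sum a_kp_k<\infty$, then $\inf w_k>0$ by (5). Then $p_k\to1$ by (10), contradicting $\sum a_k=\infty$. So $\sum a_kp_k=\infty$ a.s., and the claim follows from (12).

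*Step 3: a potential with an adjustable radius.* Fix $j$ with $a_j\le1/4$. For $k\ge j$ put
$$\rho_k=\frac12\prod_{\substack{j\le i<k\\ i\text{ exceptional}}}(1-a_iI_i)^{-1},\qquad W_k=\int\Bigl(1-\frac{D_k}{\rho_k\Lambda_k}\Bigr)_+dP.$$
Let $\tau$ be the first $k$ with $\rho_k>1$. For $k<\tau$ we have $W_k\le p_k$. We claim that if $k<\tau$ and $W_k>0$, then
$$W_{k+1}\ge W_k/2,\qquad E_{k-1}\log(W_{k+1}/W_k)\ge-32\,n\,a_k\varepsilon_k.\tag{13}$$

At an exceptional stage, (9) gives $D_{k+1}\le D_k/(1-a_kI_k)$. The change in $\rho_k$ compensates for this factor, so $W_{k+1}\ge W_k$.

At an ordinary stage, we drop the index $k$ and write $M=M_{k-1}$. Put
$$L=\rho\Lambda\in[\Lambda/2,\Lambda],\qquad\Gamma=\{D\le L\}\subseteq G_k,\qquad z=L^{-1}\int_\Gamma D\,dP.$$
Since $(1-D/L)_+\ge1-2\min(1,D/\Lambda)$,
$$W\ge p-2E_{k-1}\chi\ge p/2,\qquad z\le2E_{k-1}\chi\le p/2\le W.\tag{14}$$
By (9) and the Sherman–Morrison formula, when $I=1$,
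$$D_{k+1}(x)\le\frac{D(x)}{1-a}-\frac{a\,(\tilde x'M^{-1}\tilde X_k)^2}{(1-a)(1-a+aD(X_k))}.$$
If $X_k\in\Gamma$, the last denominator is at most $1+a\Lambda=\Lambda\varepsilon$. Also $1/(1-a)\le1+2a$. Therefore
$$W_{k+1}\ge\int_\Gamma\Bigl(1-\frac{D_{k+1}}L\Bigr)dP\ge W+a\zeta-2aIz,\tag{15}$$
where
$$\zeta=\frac{1\{X_k\in\Gamma\}}{L\Lambda\varepsilon}\int_\Gamma(\tilde x'M^{-1}\tilde X_k)^2P(dx).$$

The integrand is at most $D(x)D(X_k)$, so $0\le a\zeta\le az/\varepsilon\le W$. The $n\times n$ matrix $\Psi=\int_\Gamma M^{-1/2}\tilde x\tilde x'M^{-1/2}\,dP$ has trace $Lz$, so
$$E_{k-1}\zeta=\frac{\operatorname{tr}\Psi^2}{L\Lambda\varepsilon}\ge\frac{(Lz)^2}{nL\Lambda\varepsilon}\ge\frac{z^2}{2n\varepsilon}.$$
By (14), $2aIz\le W/2$, which proves the first part of (13). For $0\le u\le1$ and $0\le v\le1/2$ we have $\log(1+u-v)\ge u/2-2v$. Applying this to (15) and minimising over $z$,
$$E_{k-1}\log\frac{W_{k+1}}W\ge\frac aW\Bigl(\frac{z^2}{4n\varepsilon}-4pz\Bigr)\ge-\frac{16\,n\,a\varepsilon p^2}W\ge-32\,n\,a\varepsilon.$$
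The last inequality uses (14). This proves (13).

*Step 4: conclusion.* For each $\delta>0$, (13) shows that
$$1\{W_j\ge\delta\}\Bigl(-\log W_{k\wedge\tau}+32n\sum_{i\ge k}a_i\varepsilon_i\Bigr),\qquad k\ge j,$$
is a nonnegative supermartingale. It has a finite limit. Hence $\inf_{k\ge j}p_k\ge\inf_{k\ge j}W_k>0$ a.s. on $\{W_j>0,\ \tau=\infty\}$.

Almost surely this event occurs for some $j$. Indeed, (12) gives $\tau=\infty$ for all sufficiently large starting indices $j$. By Step 2 and (14), $W_j>0$ for infinitely many starting indices. ∎

Define the averaged acceptance probability by $\pi_1=0$ and $\pi_k=(1-a_k)\pi_{k-1}+a_kp_k$.

**Lemma 4.** *If* (G) *holds and $\lambda_k\to\infty$, then a.s. either $p_k\to1$ or $\limsup\pi_k\le\omega$.*

*Proof.* We bound $M_k$ from below by a small-ball argument (compare Koltchinskii and Mendelson, 2015). Let $h(x)=\tilde x\tilde x'/|\tilde x|^2$, and fix rationals $\omega<\delta<\delta'<1$.

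There is $c>0$ such that $P\{v'h(x)v<c\}\le\delta$ for every unit vector $v\in\mathbb R^n$. Otherwise there would be unit vectors $v_i\to v$ and numbers $c_i\to0$ with $P\{|v_i'\tilde x|\le c_i|\tilde x|\}>\delta$. This would give $P\{v'\tilde x=0\}\ge\delta>\omega$, which is impossible. Consequently, for every Borel set $G$,
$$\int_Gh\,dP\succeq c\,(P(G)-\delta)\,\mathrm{Id}.$$

Starting from zero, define
$$H_k=(1-a_k)H_{k-1}+a_kI_kh(X_k),\qquad\bar H_k=(1-a_k)\bar H_{k-1}+a_k\int_{G_k}h\,dP.$$
By induction, $M_k\succeq H_k$ and $\bar H_k\succeq c(\pi_k-\delta)\mathrm{Id}$. By Theorem 1(b) and Lemma 1, $H_k-\bar H_k\to0$ a.s.

Put $c'=c(\delta'-\delta)/2$. For all large $k$, the inequality $\pi_{k-1}\ge\delta'$ thus implies $M_{k-1}\succeq c'\,\mathrm{Id}$, and hence
$$p_k\ge P\{|\tilde x|^2\le c'\Lambda_k\}.$$
The right side tends to 1. Once it exceeds $\delta'$, we also get $\pi_k\ge\delta'$. So if $\limsup\pi_k>\delta'$, then $\pi_k\ge\delta'$ from some stage on, and $p_k\to1$. Since $\delta'$ can be arbitrarily close to $\omega$, the lemma follows. ∎

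**Proof of Proposition 2.** In both cases $\lambda_k\to\infty$. We first show that $p_k\to1$ a.s. In case (a), Lemma 3 gives $\liminf\pi_k>0=\omega$, and Lemma 4 applies.

In case (b), suppose that $\limsup\pi_k\le\omega$. Then
$$\sum_{j=2}^ka_jp_j=\pi_k+\sum_{j=2}^ka_j\pi_{j-1}\le(\omega+o(1))T_k.$$
Choose $\kappa'\in(\omega,\kappa)$ and $r>0$ with $\omega(1+r)<\kappa'$. Choose $k_i\to\infty$ with $\log\lambda_{k_i}^2\ge\kappa'T_{k_i}$. Consider the range of $k\ge k_i$ for which $T_k\le(1+r)T_{k_i}$. By (5), uniformly over this range,
$$\log(\Lambda_kw_{k-1})\ge\bigl(\kappa'-\omega(1+r)-o(1)\bigr)T_{k_i}\to\infty.$$
By (10), the minimum of $p_k$ over the range tends to 1. The gains in the range sum to at least $rT_{k_i}-1$, which tends to infinity. Hence $\limsup\pi_k=1>\omega$, a contradiction. Lemma 4 again gives $p_k\to1$.

Lemma 2 now gives $m_k\to\mu$. It also shows that recursion (6), with its last term omitted, converges to $E(XX')$. By (M$_2$), $a_k|X_k|^2\to0$ a.s. Lemma 1 with $\alpha_k=a_kI_k$ therefore shows that the contribution of the last term tends to zero. Thus $C_k\to E(XX')$ and $S_k\to\Sigma$. ∎

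**Proof of Proposition 3.** Both sufficiency statements follow from Proposition 2, since $\omega=0$ in (a) and $\omega<1$ in (b).

*Necessity in* (b). Let $\kappa<r<1$. Let $P$ have an atom of mass $r$ at the origin, and spread the remaining mass uniformly over the unit ball centred at $x_0$, where $|x_0|>1$. Then $\mu\neq0$ and $\Sigma$ is nonsingular.

Put $w_k^*=\prod_{j=2}^k(1-a_j1\{X_j=0\})$. As in (5), $\log w_k^*=-rT_k+O(1)$ a.s. So $Z=\sup_k\lambda_k^2w_{k-1}^*$ is finite, and its law does not depend on $x_0$. Choose $x_0$ so that $Z\operatorname{tr}S_1<(|x_0|-1)^2$ with probability at least $1/2$.

If this event occurs and $X_1=0$, induction shows that exactly the zero samples are accepted, with $m_k=0$ and $S_k=w_k^*S_1$. Consistency therefore fails with probability at least $r/2$.

*Necessity in* (a). Suppose that $\sum a_k/\lambda_k^2=\infty$ and $\kappa=0$. We spread the mass so thinly over the scales near the origin that no scale can stop the zone from contracting. Divergence of the series is what allows this to be done without an atom.

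*Step 1: a lower target $q_k$ for the acceptance probability.* Put $B_k=\sum_{j=2}^ka_j/\lambda_j^2$ and $e_k=(1+\log^+\lambda_k)/T_k$. Then $B_k\to\infty$ and $e_k\to0$. Define
$$q_k=\min\Bigl\{\tfrac12,\ \max\bigl(B_k^{-1/2},\ \sup_{j\ge k}e_j^{1/2}\bigr)\Bigr\},\qquad Q_k=\sum_{j=2}^ka_jq_j,\qquad u_k=\frac{Q_{k-1}}{16}.$$
Then $q_k\downarrow0$. The series $\sum(B_k-B_{k-1})/B_k$ diverges because $B_k\uparrow\infty$. Hence
$$\sum_k a_kq_k^2/\lambda_k^2=\infty.\tag{16}$$
For large $k$ we have $q_k\ge e_k^{1/2}\ge T_k^{-1/2}$ and $Q_k\ge q_kT_k\ge e_k^{1/2}T_k\ge T_k^{1/2}$. So $\log^+\lambda_k$ and $\log(1/q_k)$ are both $o(Q_k)$, and
$$\lambda_k^3e^{-u_k}/q_k\to0.\tag{17}$$

Put $\delta=\min(1/8,\lambda_2^2/48)$. Using (17), choose $K\ge2$ so that for all $k>K$,
$$12a_k\le\tfrac1{32},\qquad8N\lambda_k^3e^{-u_k}\le\tfrac12\delta q_k,\qquad2\lambda_ke^{-2u_k}\le1,\tag{18}$$
and also
$$2e^{-3T_K/4}\operatorname{tr}S_1\le\eta/3,\qquad144\cdot32^2\sum_{k>K}a_k^2\le\eta/3.\tag{19}$$

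*Step 2: the distribution.* Write $v_k=|m_k|_{k+1}^2/\lambda_{k+1}^2$. If $X_1=\dots=X_K=0$, then $X_2,\dots,X_K$ lie in the interiors of their zones, $v_K=0$ and $t_K\le e^{-T_K}\operatorname{tr}S_1$. By continuity, (19) and $Q_K\le T_K$, there is $u_*\ge0$ such that on the event $\Omega_0=\{\max_{j\le K}|X_j|\le e^{-u_*}\}$,
$$v_K<1/8,\qquad t_Ke^{Q_K/4}\le\eta/3.\tag{20}$$

Let $s_0$ be the least eigenvalue of $S_1$, and define $l_k$ by
$$e^{-l_k}=\frac{\lambda_2}2\Bigl(s_0\prod_{j=2}^{k-1}(1-a_j)\Bigr)^{1/2}.$$
Since $S_{k-1}\succeq w_{k-1}S_1$, for either learned metric $|x|\le e^{-l_k}$ implies $|x|_k\le\lambda_k/2$.

Define $\bar g(u)=\delta q_k/(16N\lambda_k^2)$ for $u_k\le u<u_{k+1}$. This function is nonincreasing on $[0,\infty)$, and its integral is infinite by (16). We can therefore choose disjoint bounded intervals $J_1,J_2,\dots$, from left to right, such that:

- $\int_{J_i}\bar g=2^{-i}$;
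- $J_i$ lies to the right of $u_*$ and of the finitely many $l_k$ with $2q_k>2^{-i}$.

Let $Y$ have density $\bar g$ on $\bigcup J_i$ and zero elsewhere. Given $k$, take $i\ge1$ with $2^{-i}<2q_k\le2^{1-i}$. Then
$$\Pr(Y\ge l_k)\ge2^{1-i}\ge2q_k.\tag{21}$$

Let $P_0$ be the law of $e^{-Y}U$, where $U$ is uniform on the unit ball and independent of $Y$. It has a spherically symmetric, unimodal density with compact support. Let $P_1$ be uniform on a ball disjoint from the closed unit ball, and take
$$P=(1-\gamma)P_0+\gamma P_1,\qquad0\le\gamma\le\eta/(3K).$$
The choice $\gamma=0$ gives the symmetric example, and $\gamma>0$ gives $\mu\ne0$. In both cases $\Pr(\Omega_0)\ge1-\eta/3$.

Let $\tau$ be the first $k\ge K$ at which $v_k>1/4$ or $t_k>e^{-Q_k/4}$. On $\{\tau=\infty\}$ we have $t_k\to0$, and hence $m_k\to0$ and $S_k\to0$. It remains to show that $\Pr(\tau=\infty)\ge1-\eta$.

*Step 3: estimates up to time $\tau$.* Let $K<k\le\tau$. Then $|m_{k-1}|_k\le\lambda_k/2$, so
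$$\{|x|_k\le\lambda_k/2\}\subseteq G_k\subseteq\{|x|_k\le2\lambda_k\}.$$
For either learned metric,
$$|x|^2\le t_{k-1}|x|_k^2\le e^{-4u_k}|x|_k^2.\tag{22}$$
By (18), $G_k$ lies in the unit ball, so no sample from $P_1$ is accepted. We claim that
$$p_k\ge q_k,\qquad E_{k-1}\bigl[I_k|X_k|_k^2\bigr]\le\delta q_k.\tag{23}$$
The first inequality follows from (21), as $\gamma\le1/2$.

For the second, let $\nu^2$ be the largest eigenvalue of $A_k$, with unit eigenvector $f$. By (22), $\nu\ge e^{2u_k}$. Condition on a sample from $P_0$ with $Y=u$, and put $s=\nu e^{-u}/(2\lambda_k)$. Then
$$2\lambda_ks\,|f'U|\le|X_k|_k\le2\lambda_ks.$$
Acceptance thus requires $|f'U|\le1/s$. The density of $f'U$ is at most $N/2$, because the unit ball contains the double cone over its equatorial section. The conditional expectation of $I_k|X_k|_k^2$ is therefore at most
$$4\lambda_k^2\min(s^2,N/s).$$

For $u<u_k$ we have $s\ge e^{u_k}/(2\lambda_k)$. These values of $Y$ contribute at most $8N\lambda_k^3e^{-u_k}\le\delta q_k/2$.

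For $u\ge u_k$ the density of $Y$ is at most $\delta q_k/(16N\lambda_k^2)$. Also $|du|=ds/s$ and $\int_0^\infty\min(s^2,N/s)\,ds/s\le2N$. These values contribute at most $\delta q_k/2$ as well. This proves (23).

*Step 4: the dispersion keeps contracting.* For $K<k\le\tau$, (7), (18) and (22) give
$$t_k\le t_{k-1}\bigl(1-\tfrac12a_kI_k+2a_kI_k|X_k|_k^2\bigr).$$
By (23), $E_{k-1}t_k\le t_{k-1}(1-a_kq_k/4)$. Thus $t_ke^{Q_k/4}$, for $k\ge K$ and stopped at $\tau$, is a nonnegative supermartingale. By (20) and Theorem 1(a), the probability that $\Omega_0$ occurs and this process ever exceeds 1 is at most $\eta/3$.

*Step 5: the origin stays well inside the zone.* For either learned metric, $A_{k+1}\preceq A_k/(1-a_kI_k)$. If $k>K$ and $I_k=1$, then
$$|m_k|_{k+1}^2\le\frac{|(1-a_k)m_{k-1}+a_kX_k|_k^2}{1-a_k}\le\bigl(1-\tfrac12a_k\bigr)|m_{k-1}|_k^2+3a_k|X_k|_k^2,$$
where we used $2m'A_kx\le\frac12|m|_k^2+2|x|_k^2$. As $\lambda_{k+1}\ge\lambda_k$, for either value of $I_k$,
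$$v_k\le v_{k-1}+a_k\xi_k,\qquad\xi_k=I_k\Bigl(\frac{3|X_k|_k^2}{\lambda_k^2}-\frac{v_{k-1}}2\Bigr).$$
For $K<k\le\tau$ we have $|\xi_k|\le12$. If in addition $v_{k-1}\ge1/8$, then (23) gives
$$E_{k-1}\xi_k\le3\delta q_k/\lambda_2^2-q_k/16\le0.$$

By (19) and Theorem 1(b), outside an event of probability at most $\eta/3$, all the sums
$$\sum_{K<i\le k\wedge\tau}a_i(\xi_i-E_{i-1}\xi_i)$$
have absolute value at most $1/32$. Suppose this holds, $\Omega_0$ occurs and $\tau<\infty$. Let $j$ be the last index in $[K,\tau)$ with $v_j<1/8$, which exists by (20). Then $v_{j+1}\le1/8+1/32$ by (18), and $E_{i-1}\xi_i\le0$ for $j+1<i\le\tau$. Hence
$$v_\tau\le\tfrac18+\tfrac1{32}+\tfrac2{32}<\tfrac14.$$

So stopping can only have been caused by $t_\tau>e^{-Q_\tau/4}$, the event bounded in Step 4. Adding the probabilities of the three excluded events gives $\Pr(\tau<\infty)\le\eta$. ∎
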